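\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\rate}[1]{|#1|^{\downarrow}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{graph}

\title{From strong metric subregularity to local invertibility:\\
the critical size of calm perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

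\begin{document}
\maketitle

\begin{abstract}
Strong metric subregularity with modulus $\kappa$ survives perturbations with calmness modulus $\epsilon$ whenever $\kappa\epsilon<1$. Suppose that a generalized equation in a Banach space $Y$, with continuous base and closed-graph field, has an approximation of this kind at every point of its graph near a solution, and that each approximation has a continuous local inverse. For separable $Y$, the condition $\kappa\epsilon<1$ is shown to force strong regularity of all such equations if and only if $Y$ embeds almost isometrically into $c_0$. For $Y=\ell_2$ the sharp bound on $\kappa\epsilon$ is $1/\sqrt2$. These facts come from an inversion problem for mappings of complete metric spaces into $Y$, in which the critical relative error is a constant of $Y$ lying in $[1/3,1]$. It equals $2^{-1/p}$ for $\ell_p$, $1<p<\infty$, and $1/3$ for $\ell_1$ and for $C(K)$, with $K$ an infinite compact metric space. An exact variational formula is obtained for $L_p[0,1]$, $1\le p<\infty$.
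\end{abstract}

\section{Introduction}\label{sec:1}

The perturbation theorems of variational analysis share one smallness condition: a regularity property with modulus $\kappa$ persists under perturbations of size $\epsilon$, provided that $\kappa\epsilon<1$. They differ in the way size is measured. For strong regularity, that is, the existence of a Lipschitz local inverse, $\epsilon$ is a Lipschitz constant (see \cite{HG,Rob80,Rob91,DR}). For strong metric subregularity a calmness constant is enough (see \cite{Don,DR,CDK}). Uderzo \cite{Ud} derived the latter fact in metric spaces from the positivity of the steepest displacement rate, and applied it to positively homogeneous approximations of nonsmooth mappings and to generalized equations. A calmness estimate refers to a single base point, so it is easier to obtain than a Lipschitz estimate. Its yield is smaller too. It gives isolated calmness of the solution mapping, but neither existence nor uniqueness of perturbed solutions.

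It is natural to ask what happens if such an estimate is available at every point near the reference one, each time with an invertible approximation. The approximations at different points are not supposed to be related in any way. In finite dimensions questions of this kind are handled by degree theory and by \v Cernavski\u{\i}'s theorem on discrete open mappings \cite{Cer}; see Gowda \cite{Gow} for nonsmooth mappings and Saint Raymond \cite{SR} for everywhere differentiable ones. Saint Raymond also showed that in infinite dimensions the mere invertibility of all derivatives is not sufficient. A uniform bound on the inverses gives solvability, by Ekeland's theorem \cite{Eke}. Uniqueness has been obtained under further hypotheses (see \cite{ES,HZ,JLM,Lak}).

The purpose of this paper is to find how large the pointwise error may be. Unlike in the theorems recalled at the outset, the answer depends on the geometry of the range space $Y$. For separable $Y$, the condition $\kappa\epsilon<1$ is always sufficient exactly when $Y$ embeds almost isometrically into $c_0$. It is therefore insufficient in every separable reflexive space of infinite dimension. In general, the critical relative error is a number $\crit(Y)\in[1/3,1]$, which is determined below for the classical separable spaces. Throughout, the approximations may be nonlinear, and their inverses need only be continuous, and calm at the base point. All assertions of sharpness refer to this class.

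The lower estimates use the path lifting method of John \cite{John}, a Baire category argument on the branch set and Schauder's theorem. The idea of approaching a bad set along a ball that avoids it also occurs, in finite dimensions, in \cite{SR}. The upper estimates rest on Ferry's approximation theorem for Hilbert manifolds \cite{Fer} and on deleting homeomorphisms, in the tradition of Klee, Bessaga and Anderson (see \cite{BP}). The step leading to the characterization of subspaces of $c_0$ is a homeomorphism which deletes a whole convex body while changing at most two coordinates of each point.

Section \ref{sec:2} introduces the critical constant, states the main theorems and collects some elementary facts. Lower estimates are proved in Section \ref{sec:3} and upper estimates in Section \ref{sec:4}. Section \ref{sec:5} translates both into results on parameterized generalized equations. Some comments close the paper.

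\section{Admissible mappings and the critical constant}\label{sec:2}

In what follows $Y\ne\{0\}$ is a real Banach space, with closed unit ball $\B$ and unit sphere $\Sp_Y$, and $(M,d)$ is an open subset of a complete metric space. The closed ball with center $x$ and radius $r$ is denoted by $\ball{x}{r}$, and ``p.h.'' stands for positively homogeneous. The \emph{steepest displacement rate} \cite{Ud} and the \emph{calmness modulus} of $f:M\to Y$ at $x$ are
$$
\rate f(x)=\liminf_{z\to x}\frac{\|f(z)-f(x)\|}{d(z,x)},\qquad
\clm f(x)=\limsup_{z\to x}\frac{\|f(z)-f(x)\|}{d(z,x)}.
$$
Strong metric subregularity of $f$ at $x$ means that $\rate f(x)>0$, and its modulus is $1/\rate f(x)$.

\begin{definition}\label{def:adm}
(i) A \emph{chart} at $x\in M$ is a homeomorphism $h$ of an open neighbourhood of $x$ onto an open subset of $Y$, with $h(x)=0$.

(ii) Let $0\le\theta<1$. A continuous mapping $f:M\to Y$ is \emph{$\theta$-admissible} if $\inf_M\rate f>0$ and at every $x\in M$ there is a chart $h$ such that
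\begin{equation}\label{eq:adm}
\|f(z)-f(x)-h(z)\|\le\theta\|h(z)\|\quad\text{for all $z$ in the domain of $h$.}
\end{equation}

(iii) The \emph{critical constant} $\crit(Y)$ is the supremum of those $\theta\in[0,1)$ for which every $\theta$-admissible mapping, from any $M$ into $Y$, is a local homeomorphism.
\end{definition}

\begin{example}
Let $M$ be open in a Banach space $X$ and let $\alpha>\epsilon>0$. Suppose that at each $x\in M$ the mapping $f$ has a first-order $\epsilon$-approximation in the sense of \cite[Sect.~4.1]{Ud}, that is, a p.h.\ mapping $h_x$, continuous at $0$, with $\clm(f-h_x(\cdot-x))(x)<\epsilon$. If $\|h_x(v)\|\ge\alpha\|v\|$ for all $v$, then $\rate f\ge\alpha-\epsilon$, which is the criterion proved there. If moreover each $h_x$ is a homeomorphism of $X$ onto $Y$, then $f$ is $(\epsilon/\alpha)$-admissible.
\end{example}

Recall that $Y$ embeds \emph{almost isometrically} into $c_0$ if for every $\delta>0$ there is an isomorphism $J$ of $Y$ onto a subspace of $c_0$ with $\|J\|\|J^{-1}\|<1+\delta$. All finite-dimensional spaces have this property. The main results are the following two theorems, whose proofs are completed at the end of Section \ref{sec:4}.

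\begin{theorem}\label{thm:A}
Every Banach space $Y$ satisfies $1/3\le\crit(Y)\le1$. If $Y$ is separable, then $\crit(Y)=1$ if and only if $Y$ embeds almost isometrically into $c_0$.
\end{theorem}

\begin{theorem}\label{thm:B}
{\rm(i)} $\crit(\ell_p)=2^{-1/p}$ for $1<p<\infty$.

{\rm(ii)} $\crit(\ell_1)=1/3$, and $\crit(C(K))=1/3$ for every infinite compact metric space $K$.

{\rm(iii)} For $1\le p<\infty$ one has $\crit(L_p[0,1])=1/m_p$, where
$$
m_p=\sup\Big\{\big\|1+v-\textstyle\int_0^1v\big\|_p:\ \|v\|_p\le1\Big\}.
$$
In particular, $\crit(L_1[0,1])=1/3$.
\end{theorem}

\begin{remark}
The isomorphic spaces $c_0$ and $c$ occupy the two ends of the scale, and $\crit(\ell_p)$ is discontinuous at $p=1$. A function $v$ with values $\pm1$ and mean zero gives $m_p\ge2^{1-1/p}$, so that $\crit(L_p)<\crit(\ell_p)$ for $2<p<\infty$.
\end{remark}

The next lemma, obtained by the descent argument of \cite{Eke}, shows that only injectivity is at stake.

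\begin{lemma}\label{lem:open}
Every $\theta$-admissible mapping is open.
\end{lemma}

\begin{proof}
Take $0<c<\inf\rate f$ and put $\lambda=c(1-\theta)/3$. Let $\ball{x}{r}$ be complete and let $\|y-f(x)\|<\lambda r$. Ekeland's principle gives $z$ with $d(z,x)<r$ such that
$$
\|f(z')-y\|\ge\|f(z)-y\|-\lambda d(z',z),\quad\forall z'\in\ball{x}{r}.
$$
Suppose that $v=y-f(z)\ne0$. Let $h$ be a chart at $z$ as in \eqref{eq:adm} and put $z_t=h^{-1}(tv)$. For small $t>0$,
$$
\|f(z_t)-y\|\le(1-t+\theta t)\|v\|,\qquad c\,d(z_t,z)\le\|f(z_t)-f(z)\|\le2t\|v\|.
$$
Hence $1-\theta\le2\lambda/c$, which is false. Thus $y\in f(\ball{x}{r})$.
\end{proof}

The following form of the continuation method goes back to \cite{John}.

\begin{lemma}\label{lem:lift}
Let $f:M\to Y$ be continuous with $\rate f\ge c>0$ on $M$, and let $C$ be the open ball with center $f(x)$ and radius $\rho$. Suppose that $\ball{x}{\rho/c}$ is complete and that $f$ is a local homeomorphism at each point of $\ball{x}{\rho/c}\cap f^{-1}(C)$. Then there is a $(1/c)$-Lipschitz mapping $\sigma:C\to M$ with $f\circ\sigma={\rm id}$ and $\sigma(f(x))=x$. Its range is open and is a connected component of $f^{-1}(C)$.
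\end{lemma}

\begin{proof}
If $\gamma$ is a continuous path with $f(\gamma(t))=y+tv$, then at every $t$
$$
\limsup_{t'\to t}\frac{d(\gamma(t'),\gamma(t))}{|t'-t|}\le\frac{\|v\|}{c},
$$
so $\gamma$ is $(\|v\|/c)$-Lipschitz. Hence a partial lift, starting at $x$, of a segment $[f(x),y]\subseteq C$ stays in $\ball{x}{\rho/c}$ and has a limit at the end of its interval. It can be continued by a local inverse. The whole segment therefore has a unique lift; call its endpoint $\sigma(y)$. Finitely many local inverses along this lift also lift all nearby segments issuing from $f(x)$. Thus $\sigma$ agrees near $y$ with a local inverse of $f$, so it is continuous and has open range. The first estimate, applied to arbitrary segments in $C$, gives the Lipschitz bound. Finally, the connected open set $\sigma(C)=\{z\in f^{-1}(C):\sigma(f(z))=z\}$ is closed in $f^{-1}(C)$.
\end{proof}

In particular, when $\theta<\crit(Y)$ a $\theta$-admissible mapping has Lipschitz local inverses.

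\begin{lemma}\label{lem:quot}
{\rm(i)} If $J:Y\to Y_0$ is an isomorphism, then $\crit(Y_0)\le\|J\|\|J^{-1}\|\crit(Y)$.

{\rm(ii)} If $Y_0\ne\{0\}$ is isometric to a quotient of $Y$, then $\crit(Y)\le\crit(Y_0)$.
\end{lemma}

\begin{proof}
(i) Composing $f$ and its charts with $J$ multiplies $\theta$ by at most $\|J\|\|J^{-1}\|$.

(ii) Let $Q:Y\to Y_0$ be the quotient mapping, and let $f:M\to Y_0$ be $\theta$-admissible and not locally injective. Take $\delta>0$ with $(1+\delta)\theta<1$. By the Bartle--Graves theorem, $Q$ has a continuous right inverse $\tau$ with $\|\tau(v)\|\le(1+\delta)\|v\|$. Equip $M'=\{(x,y)\in M\times Y:f(x)=Qy\}$ with the maximum metric and put $f'(x,y)=y$. Then $M'$ is open in its completion and $\rate{f'}\ge\min\{1,\inf\rate f\}$. Given $(x,y)\in M'$ and a chart $h$ at $x$ as in \eqref{eq:adm}, set
$$
h'(x',y')=y'-y+\tau\big(h(x')-f(x')+f(x)\big).
$$
Since $Qh'(x',y')=h(x')$, one recovers first $x'$ and then $y'$ continuously from $h'(x',y')$. So $h'$ is a chart, whose range is the preimage under $Q$ of the range of $h$. It satisfies \eqref{eq:adm} for $f'$ with constant $(1+\delta)\theta$. If $x_1\ne x_2$ are close to $x$ and $f(x_1)=f(x_2)$, then the points $(x_i,y+\tau(f(x_i)-f(x)))$ are close to $(x,y)$ and have the same image under $f'$. Hence $f'$ is not locally injective.
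\end{proof}

\section{Conditions for local invertibility}\label{sec:3}

All lower estimates will be derived from one criterion, in which the space $M$ no longer appears.

\begin{proposition}\label{pro:crit}
Let $0\le\theta<1$. Suppose that there is $\lambda\in(0,1)$ with the following property: for every $e\in\Sp_Y$, every continuous mapping $u:\ball{e}{\lambda}\to Y$ satisfying
\begin{equation}\label{eq:u}
\|u(y)-y\|\le\theta\|u(y)\|,\quad\forall y\in\ball{e}{\lambda},
\end{equation}
takes a value in the set
$$
G_e=\{w\in Y:\ \|w-e\|+\theta\|w\|\le\lambda\}.
$$
Then every $\theta$-admissible mapping into $Y$ is a local homeomorphism.
\end{proposition}

\begin{proof}
Let $f$ be $\theta$-admissible, with charts $h_x$, and let $0<c<\inf\rate f$. Let $\Sigma$ be the closed set of points at which $f$ is not locally injective. By Lemma \ref{lem:open}, $f$ is a local homeomorphism off $\Sigma$. Assume that $\Sigma\ne\varnothing$.

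For $k\ge1$ let $\Sigma_k$ consist of those $b\in\Sigma$ for which the domain of $h_b$ contains $\ball{b}{1/k}$, its range contains $k^{-1}\B$, and $\|f(z)-f(b)\|\ge c\,d(z,b)$ on $\ball{b}{1/k}$. These sets cover $\Sigma$. By Baire's theorem there are $k$, $b_0\in\Sigma$ and $0<r<1/(2k)$ such that $\ball{b_0}{r}$ is complete and $\Sigma_k\cap U$ is dense in $\Sigma\cap U$, where $U=\{z:d(z,b_0)<r\}$. By continuity,
\begin{equation}\label{eq:baire}
\|f(z)-f(b)\|\ge c\,d(z,b),\quad\forall z\in U,\ \forall b\in\Sigma\cap U.
\end{equation}

There are points $x_1\ne x_2$, arbitrarily close to $b_0$, with a common image $y_0$. By \eqref{eq:baire} they do not belong to $\Sigma$, and $\rho=\dist(y_0,f(\Sigma\cap U))$ satisfies
$$
0<c\dist(x_1,\Sigma)\le\rho\le\|y_0-f(b_0)\|.
$$
We may therefore assume that $\ball{x_i}{\rho/c}\subseteq U$ and $2\rho/\lambda\le1/k$. Let $C$ be the open ball with center $y_0$ and radius $\rho$. Lemma \ref{lem:lift} gives right inverses $\sigma_i:C\to U$ with $\sigma_i(y_0)=x_i$. Their ranges are distinct components of $f^{-1}(C)$.

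Choose $b\in\Sigma_k\cap U$ such that $l=\|y_0-f(b)\|<\rho/\lambda$, and put $e=(y_0-f(b))/l$. The mappings
$$
u_i(y)=l^{-1}h_b\big(\sigma_i(f(b)+ly)\big),\qquad y\in\ball{e}{\lambda},\quad i=1,2,
$$
are well defined and continuous, and they satisfy \eqref{eq:u}. So both take a value in $G_e$. Now $G_e$ is convex and $lG_e\subseteq2l\B\subseteq k^{-1}\B$. Hence $h_b^{-1}(lG_e)$ is a connected set meeting both $\sigma_1(C)$ and $\sigma_2(C)$. If $h_b(z)=lw$ with $w\in G_e$, then
$$
\|f(z)-y_0\|\le l\big(\theta\|w\|+\|w-e\|\big)\le l\lambda<\rho.
$$
This connected set thus lies in $f^{-1}(C)$, a contradiction.
\end{proof}

\subsection{An estimate valid in every space}

Put
$$
m(Y)=\sup\big\{\|e+v-s(v)e\|:\ e\in\Sp_Y,\ s\in\Sp_{Y^*},\ s(e)=1,\ v\in\B\big\}.
$$
Clearly $1\le m(Y)\le3$. This quantity is a dual counterpart of Joly's rectangular constant \cite{Joly}.

\begin{proposition}\label{pro:m}
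For every Banach space $Y$ one has $\crit(Y)\ge1/m(Y)$.
\end{proposition}

\begin{proof}
Let $\theta<1/m(Y)$. Choose $t>0$ with $\theta'=\theta+2t<1/m(Y)$ and put $\lambda=1-t^2$. Given $e$ and $u$ as in Proposition \ref{pro:crit}, let $w=u(te)$. By \eqref{eq:u}, $t/2\le\|w\|\le t/(1-\theta)<1/2$. Put $e'=(e-w)/\|e-w\|$ and take $s\in\Sp_{Y^*}$ with $s(e')=1$. Since $\|e'-e\|\le2\|w\|$, one has $\|w-te'\|\le\theta'\|w\|$. Hence
$$
\frac{w}{\theta'\|w\|}=ae'+v\quad\text{with }a>0,\ v\in\B.
$$
If $s(w)\le\theta'\|w\|$, then $a\le1-s(v)$, so this vector lies between $v$ and $e'+v-s(v)e'$. That gives $1/\theta'\le m(Y)$, which is false. Thus $s(w)>\theta'\|w\|$, and
$$
\|e-w\|+\theta\|w\|=s(e)-s(w)+\theta\|w\|\le1-2t\|w\|\le\lambda.\qedhere
$$
\end{proof}

\subsection{An estimate via compact approximation}

The preceding proof uses a single value of $u$. Better estimates come from its continuity. Below, $|\cdot|_p$ is the $\ell_p$-norm of $\R^2$.

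\begin{proposition}\label{pro:schauder}
Let $1<p\le\infty$. Suppose that for all $e\in\Sp_Y$ and $\delta>0$ there is a continuous mapping $\Pi:\B\to\B$, with relatively compact range, such that
\begin{equation}\label{eq:Ap}
\|ae+b(v-\Pi(v))\|\le|(a,b)|_p+\delta,\quad\forall v\in\B,\ \forall a,b\in[-1,1].
\end{equation}
Then $\crit(Y)\ge2^{-1/p}$, where $2^{-1/\infty}=1$.
\end{proposition}

\begin{proof}
Let $\theta<2^{-1/p}$ and choose $\rho\in(0,1)$ with $\theta|(1,\rho)|_p<\rho$. Since $p>1$, the function $t\mapsto|(1-t,\rho t)|_p+\rho t$ has right derivative $\rho-1<0$ at $0$. So there are $t\in(0,1)$ and $\delta>0$ such that
$$
\lambda:=|(1-t,\rho t)|_p+\rho t+\delta<1,\qquad \theta t|(1,\rho)|_p+\delta<\rho t.
$$
Let $e$ and $u$ be as in Proposition \ref{pro:crit}, take $\Pi$ as in \eqref{eq:Ap}, and put
$$
v(y)=\frac{u(y)-y}{\max\{\rho t,\|u(y)-y\|\}}.
$$
The continuous mapping $y\mapsto te-\rho t\,\Pi(v(y))$ sends $\ball{e}{\lambda}$ into a compact subset of itself. By Schauder's theorem it has a fixed point $y$. Write $v=v(y)$ and
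$$
w=y+\rho tv=te+\rho t(v-\Pi(v)).
$$
As $w$ lies on the segment $[y,u(y)]$, inequalities \eqref{eq:u} and \eqref{eq:Ap} give
$$
\rho t\|v\|=\|u(y)-y\|-\|u(y)-w\|\le\theta\|w\|<\rho t.
$$
Therefore $\|v\|<1$, which means that $w=u(y)$. Moreover $\|w-e\|\le|(1-t,\rho t)|_p+\delta$ by \eqref{eq:Ap}. Hence $u(y)\in G_e$.
\end{proof}

\begin{corollary}\label{cor:lower}
One has $\crit(\ell_p)\ge2^{-1/p}$ for $1<p<\infty$. If $Y$ embeds almost isometrically into $c_0$, then $\crit(Y)=1$.
\end{corollary}

\begin{proof}
In $\ell_p$, condition \eqref{eq:Ap} holds for the projection onto sufficiently many initial coordinates.

For the second assertion, Lemma \ref{lem:quot}(i) allows us to assume $Y\subseteq c_0$. We use an averaging device familiar from the theory of $M$-ideals. Fix $e\in\Sp_Y$ and an integer $k\ge1$, and choose $n_0$ with $|e_j|\le1/k$ for $j>n_0$. Suppose that $n_{i-1}$ is defined. The unit ball $\B$ of $Y$ is totally bounded for the seminorm $\max_{j\le n_{i-1}}|v_j|$. A finite partition of unity thus gives a continuous $\Pi_i:\B\to\B$, with range in the convex hull of a finite set, such that
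$$
|(v-\Pi_i(v))_j|\le1/k,\quad\forall j\le n_{i-1},\ \forall v\in\B.
$$
Choose $n_i>n_{i-1}$ so that $|\Pi_i(v)_j|\le1/k$ for all $j>n_i$ and $v\in\B$. Put $\Pi=(\Pi_1+\dots+\Pi_k)/k$.

For each $j$, the inequality $|(v-\Pi_i(v))_j|\le1+1/k$ can fail only if $n_{i-1}<j\le n_i$, hence for at most one $i$, and then its left side is at most $2$. So $\|v-\Pi(v)\|\le1+2/k$, while the first $n_0$ coordinates of $v-\Pi(v)$ are bounded by $1/k$. This yields \eqref{eq:Ap} with $p=\infty$ and $\delta=3/k$.
\end{proof}

\section{Admissible mappings that branch}\label{sec:4}

Until the proofs of the main theorems, $Y$ is separable and infinite-dimensional. Given $s\in\Sp_{Y^*}$, with kernel $Z$, consider in $Y\times\R$, with the maximum norm, the sets
$$
D_+=\{(y,s(y)):\ s(y)>0\},\qquad D=(Y\times\{0\})\cup D_+,
$$
and let $F(y,\tau)=y$. We identify $Y$ with $Y\times\{0\}$. The closed cone $D$ consists of three half-spaces with the common boundary $Z$, and it is invariant under translations by $Z$. The mapping $F$ is isometric on $Y$ and on $D_+\cup Z$. Hence $F:D\to Y$ has rate $1$ everywhere, and $\|F\xi\|=\|\xi\|$ on $D$. It is a local homeomorphism off $Z$, and it is not locally injective at any point of $Z$.

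Consequently $\crit(Y)\le\theta$ as soon as there is a p.h.\ homeomorphism $h:D\to Y$ with
\begin{equation}\label{eq:H}
\|F\xi-h(\xi)\|\le\theta\|h(\xi)\|,\quad\forall\xi\in D.
\end{equation}
Indeed, the translates of $h$ are then charts at the points of $Z$.

\subsection{Tools from infinite-dimensional topology}

By an $\ell_2$-manifold we mean a separable metrizable space locally homeomorphic to $\ell_2$. Call a continuous mapping $\pi:N\to N'$ a \emph{hereditary equivalence} if $\pi:\pi^{-1}(O)\to O$ is a weak homotopy equivalence for every open $O\subseteq N'$. A space is \emph{weakly contractible} if it is nonempty and every mapping of a Euclidean sphere into it is null-homotopic. The following known results will be used.

\begin{itemize}
\item[(T1)] Every separable infinite-dimensional Banach space $Z$ is homeomorphic to $\ell_2$, and for each $\eta>0$ there is a homeomorphism of $Z$ onto $Z\setminus\{0\}$ moving no point by more than $\eta$ (see \cite{BP}). The product of $\ell_2$ with a separable completely metrizable absolute retract is homeomorphic to $\ell_2$ (see \cite{Tor}).
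\item[(T2)] A hereditary equivalence between $\ell_2$-manifolds is a fine homotopy equivalence (see \cite[Ch.~6]{Sak1}). It is therefore a uniform limit of homeomorphisms, for any compatible metric on the target (see \cite{Fer,Sak2}).
\item[(T3)] If $R\subseteq N\times N'$ is open and all fibers of the projection $R\to N$ are weakly contractible, then this projection is a hereditary equivalence. Indeed, it is a Serre microfibration with weakly contractible fibers, hence a Serre fibration by \cite[Lemma~2.2]{Wei}.
\end{itemize}

By (T1), $\Sp_Y$ and $\Sp_Z$ are $\ell_2$-manifolds. So is $\Sp_D=\{\xi\in D:\|\xi\|=1\}$, which is locally homeomorphic either to $\Sp_Y$ or to the product of $\Sp_Z$ with a union of three rays having a common origin.

\begin{lemma}\label{lem:straight}
Let $N$ be an $\ell_2$-manifold and let $\pi:N\to\Sp_D$ and $q:N\to Y$ be continuous, with $\|F\pi(n)-q(n)\|\le\theta_0\|q(n)\|$ on $N$ for some $\theta_0<1$. Suppose that $\pi$ and $q/\|q\|:N\to\Sp_Y$ are hereditary equivalences. Then for every $\theta\in(\theta_0,1)$ there is a p.h.\ homeomorphism $h:D\to Y$ satisfying \eqref{eq:H}.
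\end{lemma}

\begin{proof}
One has $1/2\le\|q\|\le1/(1-\theta_0)$. Let $\delta=(\theta-\theta_0)/3$. By (T2) there are homeomorphisms $\tilde\pi:N\to\Sp_D$ and $\tilde q:N\to\Sp_Y$ within distance $\delta$ of $\pi$ and $q/\|q\|$. The formula
$$
h(r\tilde\pi(n))=r\|q(n)\|\,\tilde q(n),\qquad r\ge0,\ n\in N,
$$
defines a p.h.\ homeomorphism. At $\xi=\tilde\pi(n)$ it satisfies
$$
\|F\xi-h(\xi)\|\le\delta+(\theta_0+\delta)\|q(n)\|\le\theta\|h(\xi)\|.\qedhere
$$
\end{proof}

\subsection{A construction via deleting homeomorphisms}

\begin{proposition}\label{pro:collapse}
Let $e\in\B$ with $s(e)>0$, let $\nu\ge0$ and $\beta>1$, and let $A:Z\to[0,\infty)$ be Lipschitz and p.h. Suppose that:

{\rm(i)} there is a homeomorphism $\Phi$ of $Z$ onto $\{z\in Z:A(z)>1\}$ with $\|\Phi(w)-w-\nu e\|\le1$ for all $w\in Z$;

{\rm(ii)} $\|ae+z\|\ge\beta$ whenever $a\ge1$, $z\in Z$ and $A(z)\ge1$.

\noindent Then for every $\theta\in(1/\beta,1)$ there is a p.h.\ homeomorphism $h:D\to Y$ satisfying \eqref{eq:H}. In particular, $\crit(Y)\le1/\beta$.
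\end{proposition}

\begin{proof}
For $\xi\in D_+$ write uniquely $F\xi=a((1+\nu)e+w)$, with $a>0$ and $w\in Z$, and put $z=a\Phi(w)$. By (i),
\begin{equation}\label{eq:coord}
F\xi=z+ae-av\quad\text{for some }v\in\B.
\end{equation}
Give a point $z\in Z$ the coordinates $(0,z)$. Then $\xi\mapsto(a,z)$ is a homeomorphism of $D_+\cup Z$ onto
$$
\{(a,z):\ 0<a<A(z)\}\cup(\{0\}\times Z).
$$
Its continuity at $a=0$, in both directions, follows from \eqref{eq:coord}. Define a p.h.\ retraction $\varrho:D\to Y$ by $\varrho(\xi)=z$ on $D_+$. Multiplying the coordinate $a$ by a factor decreasing from $1$ to $0$ deforms $D$ onto $Y$ within the fibers of $\varrho$. So $\varrho$ is a hereditary equivalence.

For small $\eta>0$ define $\Psi:Y\to Y$ by
$$
\Psi(ae+z)=(a+g)e+z,\qquad g=\min\big\{A(z),\max\{0,A(z)+a/\eta\}\big\},
$$
where now $a\in\R$ and $z\in Z$. Since $g$ is Lipschitz and nondecreasing in $a$, $\Psi$ is a p.h.\ homeomorphism. Put $q=\Psi\circ\varrho$.

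On $D_+$ one has $q(\xi)=A(z)e+z$. By \eqref{eq:coord} and (ii),
$$
\|q(\xi)-F\xi\|=\|(A(z)-a)e+av\|\le A(z)\le\|q(\xi)\|/\beta.
$$
At $\xi=ae+z\in Y$ one has $\|q(\xi)-F\xi\|\le g$, and only the case $g>0$ needs attention. If $a\ge0$, then $g=A(z)$ and (ii) gives $\|q(\xi)\|\ge\beta g$. If $a<0$, then $|a|\le\eta A(z)\le L\eta\|ge+z\|$, with $L$ depending only on $A$, $e$ and $Z$. Since $\|ge+z\|\ge\beta g$ by (ii), it follows that $\|q(\xi)\|\ge(1-L\eta)\beta g$.

Thus $\|F\xi-q(\xi)\|\le\theta_0\|q(\xi)\|$ on $D$, where $\theta_0=((1-L\eta)\beta)^{-1}<\theta$ for small $\eta$. As $q$ is p.h.\ and a homotopy equivalence over every open cone, $q/\|q\|:\Sp_D\to\Sp_Y$ is a hereditary equivalence. Apply Lemma \ref{lem:straight} with $N=\Sp_D$ and $\pi={\rm id}$.
\end{proof}

In a general space one controls only sums of very few vectors of a sequence. The next lemma is designed for this situation.

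\begin{lemma}\label{lem:delete}
Let $Z$ be a Banach space, let $(t_n)$ be a weak$^*$ null sequence in $Z^*$, and let $v_n\in Z$ satisfy $t_n(v_m)=\delta_{nm}$. For every $c\in(0,1)$ there is a homeomorphism $\Phi$ of $Z$ onto
$$
\Omega=\{z\in Z:\ \sup_nt_n(z)>1-c\}
$$
such that each displacement $\Phi(w)-w$ belongs to $[0,1]v_j+[0,1]v_{j+1}$ for some $j$.
\end{lemma}

\begin{proof}
For vectors of $Z$ write $w_i=t_i(w)$. Fix strictly decreasing sequences $(a_j)$ in $(1-c,1-c/2)$ and $(b_j)$ in $(-c/2,0)$, with $a_j\to1-c$. For a real sequence $z$ and for $w\in Z$ define numbers $\alpha_j(z),\beta_j(w)\in[0,1]$ as follows. Put $\alpha_1=1$. For $j>1$, $\alpha_j(z)$ is a continuous function of $\max_{i<j}z_i$, equal to $1$ when this maximum is at most $a_{j+1}$ and to $0$ when it is at least $a_j$. For $j\ge1$, $\beta_j(w)$ is a continuous function of $\inf_{i>j}w_i$, equal to $1$ when this infimum is at least $b_j$ and to $0$ when it is at most $b_{j+1}$. As $(t_n)$ is bounded, $\beta_j$ is continuous on $Z$. For $i<j<k$ one has
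\begin{align*}
\alpha_k(z)>0\ &\Longrightarrow\ \alpha_j(z)=1\ \text{ and }\ z_j<1-c/2,\\
\beta_i(w)>0\ &\Longrightarrow\ \beta_j(w)=1\ \text{ and }\ w_j>-c/2.
\end{align*}
Consider the system
\begin{equation}\label{eq:system}
z_j=w_j+\mu_j,\qquad\mu_j=\alpha_j(z)\beta_j(w),\qquad j\ge1.
\end{equation}
If $\mu_i>0$ and $\mu_k>0$ with $i<j<k$, the two implications give both $z_j=w_j+1>1-c/2$ and $z_j<1-c/2$. Hence in every solution at most two of the $\mu_j$ are nonzero, and their indices are consecutive.

Given $w\in Z$, the system determines $z_1,z_2,\dots$ successively, as continuous functions of $w$. Put $\Phi(w)=w+\sum_j\mu_jv_j$, so that $t_j(\Phi(w))=z_j$. Since $w_j\to0$, one has $\beta_j(w)=1$ for large $j$, and therefore $\alpha_j(z)=0$ for large $j$. So $z_i>a_k$ for some $i<k$, and $\Phi(w)\in\Omega$. The inequality $z_i>a_k$ persists near $w$ and forces $\mu_j=0$ there for all $j\ge k$. Thus $\Phi$ is continuous.

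Conversely, let $z\in\Omega$. There is $k$ such that $\alpha_j=0$ near $z$ for all $j\ge k$. The system then forces $\mu_j=0$ for $j\ge k$, and determines $\mu_{k-1},\dots,\mu_1$ successively, as continuous functions of $z$. So $w=z-\sum_j\mu_jv_j$ is the unique preimage of $z$, and it depends continuously on $z$.
\end{proof}

\begin{corollary}\label{cor:upper}
One has $\crit(\ell_p)\le2^{-1/p}$ for $1<p<\infty$, and $\crit(C(K))\le1/3$ for every infinite compact metric space $K$.
\end{corollary}

\begin{proof}
In $\ell_p$ let $e$ be the first unit vector, $s$ the first coordinate and $\nu=0$. Take $\eta\in(0,1)$ and a homeomorphism $\psi:Z\to Z\setminus\{0\}$ as in (T1). Proposition \ref{pro:collapse} applies with
$$
\Phi(w)=\psi(w)+(1-\eta)\frac{\psi(w)}{\|\psi(w)\|},\qquad A(z)=\frac{\|z\|}{1-\eta},\qquad\beta=|(1,1-\eta)|_p.
$$
Let $\eta\to0$.

In $K$ choose distinct points $x_0,x_1,\dots$ with $x_n\to x_0$. Let $s$ be the evaluation at $x_0$, let $e\equiv1$ and $\nu=1$, and put $t_n(z)=z(x_n)/2$. Take disjointly supported $v_n\in Z$ with $0\le v_n\le2$ and $v_n(x_n)=2$. The displacements in Lemma \ref{lem:delete} are then functions with values in $[0,2]$. So Proposition \ref{pro:collapse} applies with $A=(1-c)^{-1}\sup_nt_n$ and $\beta=3-2c$. Let $c\to0$.
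\end{proof}

\subsection{Spaces that do not embed almost isometrically into $c_0$}

A theorem of Kalton and Werner \cite[Theorem~3.5]{KW} states that a separable Banach space not containing $\ell_1$ embeds almost isometrically into $c_0$ if
\begin{equation}\label{eq:minfty}
\limsup_n\|x+v_n\|=\max\{\|x\|,\limsup_n\|v_n\|\}
\end{equation}
for every vector $x$ and every weakly null sequence $(v_n)$.

\begin{proposition}\label{pro:nonflat}
If $Y$ does not embed almost isometrically into $c_0$, then for some $s\in\Sp_{Y^*}$ and some $\theta<1$ there is a p.h.\ homeomorphism $h:D\to Y$ satisfying \eqref{eq:H}.
\end{proposition}

\begin{proof}
\emph{Step 1.} There are $e\in\B$ and a weakly null net $(v_i)$ in $\B$ with $\lim_i\|e+v_i\|>1$.

Suppose not. Then $Y$ does not contain $\ell_1$. Otherwise James's distortion theorem gives unit vectors $x_n$ with $\|\sum a_nx_n\|\ge\frac34\sum|a_n|$. The unit sphere of the span of $x_2,x_3,\dots$ contains a weakly null net, and $\|x_1+v\|\ge3/2$ on that sphere. Next, by homogeneity the inequality $\le$ holds in \eqref{eq:minfty}. The reverse inequality follows from the weak lower semicontinuity of the norm and from $2\|v_n\|\le\|x+v_n\|+\|-x+v_n\|$. The Kalton--Werner theorem now contradicts the hypothesis.

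\emph{Step 2.} Take all limits along a fixed ultrafilter containing the tails of the net, and put
$$
\lambda=\lim_i\lim_j\|v_i+v_j\|.
$$
We may assume that $\lambda\le1$. Indeed, if $\lambda>1$, then
$$
\lim_i\lim_j\|v_i+v_j/\lambda\|\ge\lambda-(1-1/\lambda)>1,
$$
so we may replace $e$ by a suitable $v_i$ and the net by $(v_j/\lambda)$. Multiplying all vectors by a factor slightly less than $1$, we obtain
\begin{equation}\label{eq:net}
\|e\|<1,\qquad\lim_i\|v_i\|<1,\qquad\lim_i\lim_j\|v_i+v_j\|<1,\qquad\lim_i\|e+v_i\|>1.
\end{equation}

\emph{Step 3.} Take $\varphi_i\in\Sp_{Y^*}$ with $\varphi_i(e+v_i)=\|e+v_i\|$. Let $\varphi$ be their weak$^*$ limit and let $\gamma=\lim_i\varphi_i(v_i)$. Then $\varphi(e)+\gamma>1$. Both terms are less than $1$, hence both are positive. Put $s=\varphi/\|\varphi\|$, so that $Z=\ker\varphi$. Since $\varphi(v_i)\to0$, projecting $v_i$ onto $Z$ along $e$ changes none of the above limits. Assume therefore that $v_i\in Z$.

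Fix a small $\delta>0$. By induction select from the net a sequence of pairs, written $(v_n,\varphi_n)$, such that
\begin{gather*}
\|v_n\|<1,\qquad\|v_n+v_m\|<1\quad(n\ne m),\qquad\varphi_n(e)>\varphi(e)-\delta,\\
\varphi_n\to\varphi\ \text{ weak}^*,\qquad\sum_{n,m}\big|\gamma^{-1}\varphi_n(v_m)-\delta_{nm}\big|<\delta.
\end{gather*}
At each step only finitely many conditions are imposed, each valid on a set of the ultrafilter. For the norm conditions use \eqref{eq:net}, requiring also that $\lim_j\|v_n+v_j\|<1$. For the weak$^*$ convergence use a dense sequence in $Y$. For the last condition use, when $m<n$, that $\lim_i\varphi_m(v_i)=0$ and $\lim_i\varphi_i(v_m)=\varphi(v_m)=0$.

The functionals $\hat t_n=\gamma^{-1}\varphi_n|_Z$ are weak$^*$ null. The matrix $(\hat t_n(v_m))$ has an inverse $(r_{nm})$, given by the Neumann series, with $\sum_{n,m}|r_{nm}-\delta_{nm}|\le2\delta$. Put $t_n=\sum_kr_{nk}\hat t_k$. Then $t_n(v_m)=\delta_{nm}$ and $\sum_n\|t_n-\hat t_n\|\le2\delta/\gamma$. In particular, $(t_n)$ is weak$^*$ null.

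\emph{Step 4.} Apply Lemma \ref{lem:delete} with $c=\delta$, and put $A=(1-\delta)^{-1}\sup_nt_n$. Each displacement of $\Phi$ lies in the convex hull of $0$, $v_j$, $v_{j+1}$ and $v_j+v_{j+1}$, hence in $\B$. This is condition (i) of Proposition \ref{pro:collapse}, with $\nu=0$.

Let $L$ be the norm of the projection onto $Z$ along $e$; it does not depend on $\delta$. For $a\ge1$ and $A(z)\ge1$,
$$
\|ae+z\|\ge\sup_n\varphi_n(ae+z)\ge\varphi(e)-\delta+\gamma(1-\delta)-2\delta L\|ae+z\|.
$$
So condition (ii) holds with
$$
\beta=\frac{\varphi(e)-\delta+\gamma(1-\delta)}{1+2\delta L},
$$
and $\beta>1$ for small $\delta$.
\end{proof}

\subsection{Lebesgue spaces}

For $L_p$ the two equivalences in Lemma \ref{lem:straight} will be the projections of a relation, as in Dowker's classical argument \cite{Dow}.

\begin{proposition}\label{pro:Lp}
For $Y=L_p[0,1]$, $1\le p<\infty$, one has $m(Y)=m_p$ and $\crit(Y)\le1/m_p$.
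\end{proposition}

\begin{proof}
Clearly $m_p\le m(Y)\le3$. For $p=1$ the functions $v=-\delta^{-1}\chi_{[0,\delta]}$ give $m_1=3$. Let $p>1$. A unit vector $e$ that is nonzero almost everywhere is carried to the constant $1$ by a surjective linear isometry, and its unique norming functional is then carried to the integral. Such vectors are dense in $\Sp_Y$ and the duality mapping is norm continuous. Hence $m(Y)=m_p$.

Let $s$ be the integral and let $1/m_p<\theta<1$. For $y\ne0$ put
$$
E_\theta(y)=\{u\in Y:\ \|u-y\|<\theta\|u\|,\ |s(u)|<\theta\|u\|\}.
$$
First, $E_\theta(1)\ne\varnothing$. Indeed, take $v\in\B$ with $\theta\|1+v-s(v)\|>1$. Then $a=1-s(v)>0$ and $(a+v)/a\in E_\theta(1)$.

Next we show that $E_\theta(y)$ is weakly contractible. Suppose first that $y$ is constant on the intervals of a dyadic partition, and fix $U\in E_\theta(1)$. Let $u\in Y$ be constant on the same intervals. For $0\le t\le1$ define $u_t$ on each interval $I$ as follows. On the initial part of length $t|I|$ it is $y$ times the copy of $U$ obtained by an affine change of variable; on the rest it equals $u$. Then $u_t$ depends continuously on $(u,t)$, $u_0=u$, and $u_1$ does not depend on $u$. Moreover
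$$
\|u_1-y\|=\|y\|\|U-1\|,\qquad\|u_1\|=\|y\|\|U\|,\qquad s(u_1)=s(y)s(U),
$$
so that $u_1\in E_\theta(y)$. The quantities $\|u_t-y\|^p$, $\|u_t\|^p$ and $s(u_t)$ are affine in $t$, and $E_\theta(y)$ is defined by convex conditions on them. Hence $u\in E_\theta(y)$ implies $u_t\in E_\theta(y)$ for all $t$.

For general $y$, and any $\theta'\in(1/m_p,\theta)$, one has $E_{\theta'}(y')\subseteq E_\theta(y)$ whenever $y'$ is close enough to $y$. In particular $E_\theta(y)\ne\varnothing$. A continuous mapping $\omega$ of a Euclidean sphere into $E_\theta(y)$ has its range in $E_{\theta'}(y)$ for some such $\theta'$. Let $y'$ and $\omega'$ be the conditional expectations of $y$ and $\omega$ for a fine dyadic partition. By compactness, $\omega$ is linearly homotopic to $\omega'$ in $E_\theta(y)$, and $\omega'$ has its range in $E_{\theta'}(y')\subseteq E_\theta(y)$. The preceding paragraph contracts $\omega'$ there.

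Now let $R$ be the set of pairs $(\xi,u)\in D\times Y$ such that $\|u-F\xi\|<\theta\|u\|$ and, if $\xi\in D_+$, also $|s(u)|<\theta\|u\|$. Neither member of such a pair is zero. The set $R$ is open, because for $\xi\in Z$ the first inequality implies the second. Its fiber over $\xi\in D_+$ is $E_\theta(F\xi)$, and its fiber over $\xi\in Y\setminus\{0\}$ is star-shaped about $\xi$. For $u\ne0$ let $C$ be the open ball with center $u$ and radius $\theta\|u\|$. If $|s(u)|\ge\theta\|u\|$, the fiber over $u$ is $C$. Otherwise $C$ meets $Z$, and the fiber is $D\cap F^{-1}(C)$, which is star-shaped about any point of $C\cap Z$.

By (T3), the projections of $R$ onto $D\setminus\{0\}$ and $Y\setminus\{0\}$ are hereditary equivalences. They commute with dilations. So Lemma \ref{lem:straight} applies to the $\ell_2$-manifold $N=R\cap(\Sp_D\times Y)$, with $\pi(\xi,u)=\xi$ and $q(\xi,u)=u$. This gives $\crit(Y)\le\theta$.
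\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:A} and \ref{thm:B}]
Proposition \ref{pro:m} gives $\crit(Y)\ge1/3$ for every $Y$. The characterization of the equality $\crit(Y)=1$ follows from Corollary \ref{cor:lower} and Proposition \ref{pro:nonflat}. Corollaries \ref{cor:lower} and \ref{cor:upper} give the values for $\ell_p$, $p>1$, and for $C(K)$. Since $C[0,1]$ is isometric to a quotient of $\ell_1$, Lemma \ref{lem:quot}(ii) gives the value for $\ell_1$. Propositions \ref{pro:m} and \ref{pro:Lp} give the value for $L_p[0,1]$.
\end{proof}

\section{An application}\label{sec:5}

As in \cite[Sect.~5]{Ud}, consider the parameterized generalized equation
$$
0\in f(p,x)+T(x)\leqno{\rm(GE)}
$$
and its solution mapping $S(p)=\{x:0\in f(p,x)+T(x)\}$. Here $P$ is a metric space, $X$ and $Y$ are Banach spaces, the base $f:P\times X\to Y$ is continuous, and the field $T:X\rightrightarrows Y$ has closed graph.

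A mapping $G:X\rightrightarrows Y$ will be called \emph{locally invertible} at $(x,y)\in\gr G$ if the projection onto $Y$ maps an open neighbourhood of $(x,y)$ in $\gr G$ homeomorphically onto an open set. It is \emph{strongly regular} there if, in addition, the resulting local inverse of $G$ is Lipschitz. As usual, $\subreg G(x,y)$ denotes the modulus of subregularity. For a locally invertible $G$ it is the infimum of those $\kappa$ for which $\|x'-x\|\le\kappa\dist(y,G(x'))$ for all $x'$ near $x$.

\begin{theorem}\label{thm:GE}
Let $\bar x\in S(\bar p)$, and let $\kappa>0$ and $\epsilon\ge0$ satisfy $\kappa\epsilon<\crit(Y)$. Assume:

{\rm(A)} for every $(p,x,y)$ near $(\bar p,\bar x,0)$ with $y\in f(p,x)+T(x)$ there is a continuous $g:X\to Y$, with $g(x)=f(p,x)$, such that $g+T$ is locally invertible at $(x,y)$ and
$$
\clm(f(p,\cdot)-g)(x)\le\epsilon,\qquad\subreg(g+T)(x,y)\le\kappa.
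$$

\noindent Then $f(\bar p,\cdot)+T$ is strongly regular at $(\bar x,0)$. Moreover, there are neighbourhoods $V$ of $\bar p$ and $U$ of $\bar x$ such that $S(p)\cap U$ is a single point $x(p)$ for each $p\in V$, and
$$
\|x(p)-x(p')\|\le\frac{\kappa}{1-\kappa\epsilon}\,\|f(p,x(p'))-f(p',x(p'))\|,\quad\forall p,p'\in V.
$$
\end{theorem}

\begin{proof}
Put $c=1/\kappa-\epsilon>0$, $\Gamma=\gr T$, $\bar\zeta=(\bar x,-f(\bar p,\bar x))$ and $\pi_p(x,w)=f(p,x)+w$. For each $p$ the metric
$$
d_p\big((x,w),(x',w')\big)=\max\big\{c\|x-x'\|,\ \|\pi_p(x,w)-\pi_p(x',w')\|\big\}
$$
is complete on $\Gamma$ and induces the product topology. Choose $r>0$ such that, for all $p$ near $\bar p$, assumption (A) applies to $(p,x,\pi_p(x,w))$ at every point of the open set
$$
M_p=\{(x,w)\in\Gamma:\ c\|x-\bar x\|<5r,\ \|\pi_p(x,w)\|<5r\}.
$$

Fix $(x,w)\in M_p$, put $y=\pi_p(x,w)$ and take $g$ from (A). Then $h(x',w')=g(x')+w'-y$ restricts to a chart at $(x,w)$. For any $\kappa'>\kappa$ and $\epsilon'>\epsilon$, and all $(x',w')\in\Gamma$ near $(x,w)$,
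$$
\|\pi_p(x',w')-y-h(x',w')\|\le\epsilon'\|x'-x\|,\qquad\|x'-x\|\le\kappa'\|h(x',w')\|.
$$
Hence \eqref{eq:adm} holds with $\theta=\kappa'\epsilon'$, and $\|\pi_p(x',w')-y\|\ge(1/\kappa'-\epsilon')\|x'-x\|$. As $\kappa'$ and $\epsilon'$ are arbitrary, $\pi_p$ has rate $1$ with respect to $d_p$ and is $\theta$-admissible for some $\theta<\crit(Y)$. It is therefore a local homeomorphism on $M_p$.

By this fact and the continuity of $f$, there are a connected neighbourhood $N$ of $\bar\zeta$ in $\Gamma$ and a neighbourhood $V$ of $\bar p$ such that $c\|x-\bar x\|<r$ and $\|\pi_p(x,w)\|<r$ for all $(x,w)\in N$ and $p\in V$. For $p\in V$, Lemma \ref{lem:lift} gives a $1$-Lipschitz right inverse $\sigma_p$ of $\pi_p$, passing through $\bar\zeta$, on the open ball $C_p$ with center $\pi_p(\bar\zeta)$ and radius $4r$. For $p=\bar p$ this proves strong regularity.

The set $N$ is connected and $\pi_p(N)\subseteq C_p$, so $N\subseteq\sigma_p(C_p)$. Let $x(p)$ be the first component of $\sigma_p(0)$. Then
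\begin{equation}\label{eq:final}
c\|x(p)-x\|\le\|f(p,x)+w\|,\quad\forall(x,w)\in N,\ \forall p\in V.
\end{equation}
In particular $x(p)\to\bar x$ as $p\to\bar p$. Choose $U$, and reduce $V$, so that $x(V)\subseteq U$ and $(x,-f(p,x))\in N$ whenever $p\in V$ and $x\in S(p)\cap U$. Both the uniqueness and the asserted estimate now follow from \eqref{eq:final}.
\end{proof}

The factor $\kappa/(1-\kappa\epsilon)$ is the one in the isolated calmness estimate of \cite[Sect.~5]{Ud}, and it is finite whenever $\kappa\epsilon<1$. The last result says in which separable spaces this condition is enough for the stronger conclusion.

\begin{theorem}\label{thm:GEsharp}
Let $Y$ be separable. The following assertions are equivalent:

{\rm(i)} for all data of {\rm(GE)} with range space $Y$, assumption {\rm(A)} with $\kappa\epsilon<1$ implies that $f(\bar p,\cdot)+T$ is strongly regular at $(\bar x,0)$;

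{\rm(ii)} $Y$ embeds almost isometrically into $c_0$.

\noindent If {\rm(ii)} fails, there is a counterexample to {\rm(i)} in which $f$ is linear and independent of $p$, and each approximation has the form $g=f(x)+h_x(\cdot-x)$ with $h_x$ continuous and p.h. For $Y=\ell_2$ such a counterexample exists with any prescribed value $\kappa\epsilon\in(1/\sqrt2,1)$.
\end{theorem}

\begin{proof}
Assertion (ii) implies (i) by Theorems \ref{thm:A} and \ref{thm:GE}.

If (ii) fails, take $D$, $\theta<1$ and $h$ from Proposition \ref{pro:nonflat}. Let $X=Y\times\R$, with the maximum norm, and let $f=F$. Put $T(\xi)=\{0\}$ for $\xi\in D$ and $T(\xi)=\varnothing$ otherwise. Then $f+T$ is not locally invertible at $(0,0)$.

For $L\ge1$ define a p.h.\ homeomorphism of $D$ onto $Y$ by $h^L(\xi)=L\|\xi\|h(\xi)/\|h(\xi)\|$ and $h^L(0)=0$. By \eqref{eq:H}, $\|\xi\|/2\le\|h(\xi)\|\le\|\xi\|/(1-\theta)$. With $L=1/(1-\theta)$ it follows that
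$$
\|h^L(\xi)-F\xi\|\le L\|\xi\|-(1-\theta)\|h(\xi)\|\le\epsilon\|\xi\|,\qquad\epsilon=L-\frac{1-\theta}{2}.
$$
Put $\kappa=1/L$, so that $\kappa\epsilon<1$. By Dugundji's theorem, $h^L-F$ extends from $\Sp_D$ to a continuous mapping of $\Sp_X$ into $\epsilon\B$. Extend it to $X$ by positive homogeneity. Then (A) holds at the points $x\in Z$ with $h_x=h^L$. At the points of $D\setminus Z$ it holds with $h_x=LF$, because $L-1\le\epsilon$.

For $Y=\ell_2$, the proof of Corollary \ref{cor:upper} provides $h$ for every $\theta\in(1/\sqrt2,1)$. By \eqref{eq:H}, the angle between $h(\xi)$ and $F\xi$ is at most $\arcsin\theta$. With $L=(1-\theta^2)^{-1/2}$ the law of cosines gives $\|h^L(\xi)-F\xi\|\le\theta L\|\xi\|$. Since also $L-1\le\theta L$, the same construction works with $\kappa=1/L$ and $\epsilon=\theta L$.
\end{proof}

\section{Conclusions}\label{sec:6}

Strong subregularity under calm perturbations and strong regularity under Lipschitz perturbations obey the same bound $\kappa\epsilon<1$ in every Banach space. The passage from pointwise estimates of the first kind to a conclusion of the second kind obeys a bound of its own. Among separable range spaces it coincides with the usual one precisely for the almost isometric subspaces of $c_0$. In these spaces a fixed point argument excludes a second branch of solutions. In all other separable spaces, three half-spaces can be mapped homeomorphically onto two with relative error less than one.

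Some questions are not settled here. Nothing has been claimed at the endpoint $\theta=\crit(Y)<1$. The values in Theorem \ref{thm:B} are exact for the relative error \eqref{eq:adm}; among them, exactness as a bound on the product $\kappa\epsilon$ has been proved for the Hilbert space. Finally, the approximations in Section \ref{sec:4} are nonlinear, and we do not know whether they can be chosen with Lipschitz inverses. Narrower classes of approximations may have larger critical constants.

\begin{thebibliography}{99}

\bibitem{BP} Bessaga, C., Pe\l czy\'nski, A.: Selected Topics in Infinite-Dimensional Topology. PWN, Warsaw (1975)

\bibitem{Cer} \v Cernavski\u{\i}, A.V.: Finite-to-one open mappings of manifolds. Mat. Sb. 65, 357--369 (1964)

\bibitem{CDK} Cibulka, R., Dontchev, A.L., Kruger, A.Y.: Strong metric subregularity of mappings in variational analysis and optimization. J. Math. Anal. Appl. 457, 1247--1282 (2018)

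\bibitem{Don} Dontchev, A.L.: Characterizations of Lipschitz stability in optimization. In: Recent Developments in Well-Posed Variational Problems, pp. 95--115. Kluwer, Dordrecht (1995)

\bibitem{DR} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)

\bibitem{Dow} Dowker, C.H.: Homology groups of relations. Ann. of Math. 56, 84--95 (1952)

\bibitem{Eke} Ekeland, I.: An inverse function theorem in Fr\'echet spaces. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 28, 91--105 (2011)

\bibitem{ES} Ekeland, I., S\'er\'e, \'E.: A local surjection theorem with continuous inverse in Banach spaces. Rend. Lincei Mat. Appl. 35, 1--15 (2024)

\bibitem{Fer} Ferry, S.: The homeomorphism group of a compact Hilbert cube manifold is an ANR. Ann. of Math. 106, 101--119 (1977)

\bibitem{Gow} Gowda, M.S.: Inverse and implicit function theorems for $H$-differentiable and semismooth functions. Optim. Methods Softw. 19, 443--461 (2004)

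\bibitem{HZ} Hamamdjiev, M., Zlateva, N.: Hadamard inverse mapping theorem for certain continuously Gateaux differentiable mappings. arXiv:2611.22939 (2026)

\bibitem{HG} Hildebrandt, T.H., Graves, L.M.: Implicit functions and their differentials in general analysis. Trans. Amer. Math. Soc. 29, 127--153 (1927)

\bibitem{JLM} Jaramillo, J.A., Lajara, S., Madiedo, \'O.: Inversion of nonsmooth maps between Banach spaces. arXiv:1712.00565 (2017)

\bibitem{John} John, F.: On quasi-isometric mappings, I. Comm. Pure Appl. Math. 21, 77--110 (1968)

\bibitem{Joly} Joly, J.L.: Caract\'erisations d'espaces hilbertiens au moyen de la constante rectangle. J. Approx. Theory 2, 301--311 (1969)

\bibitem{KW} Kalton, N.J., Werner, D.: Property $(M)$, $M$-ideals, and almost isometric structure of Banach spaces. J. Reine Angew. Math. 461, 137--178 (1995)

\bibitem{Lak} Lakzian, S.: A generalization of the inverse mapping theorem in infinite dimensions. arXiv:2604.10002 (2026)

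\bibitem{Rob80} Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5, 43--62 (1980)

\bibitem{Rob91} Robinson, S.M.: An implicit-function theorem for a class of nonsmooth functions. Math. Oper. Res. 16, 292--309 (1991)

\bibitem{SR} Saint Raymond, J.: Local inversion for differentiable functions and the Darboux property. Mathematika 49, 141--158 (2002)

\bibitem{Sak1} Sakai, K.: Geometric Aspects of General Topology. Springer, Tokyo (2013)

\bibitem{Sak2} Sakai, K.: Topology of Infinite-Dimensional Manifolds. Springer, Singapore (2020)

\bibitem{Tor} Toru\'nczyk, H.: Absolute retracts as factors of normed linear spaces. Fund. Math. 86, 53--67 (1974)

\bibitem{Ud} Uderzo, A.: A strong metric subregularity analysis of nonsmooth mappings via steepest displacement rate. J. Optim. Theory Appl. 171, 573--599 (2016)

\bibitem{Wei} Weiss, M.: What does the classifying space of a category classify? Homology Homotopy Appl. 7, 185--195 (2005)

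\end{thebibliography}

\end{document}
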